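# One-bit Compressed Sensing: A Superadditive Lower Bound for Universal Vector Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider universal approximate recovery in one-bit compressed sensing (1-bit CS). Here a single matrix $A\in\mathbb R^{m\times n}$ must allow every $k$-sparse unit vector $x^*$ to be estimated within distance $\epsilon$ from $\operatorname{sign}(Ax^*)$. Gopi et al. (2013) showed that $\widetilde O(\frac k\epsilon\log\frac nk)$ measurements suffice, while the best known lower bound is the sum $\Omega(k\log\frac nk+\frac k\epsilon)$. We prove that this sum cannot be attained. If $k$ is large, $1/\epsilon$ is polynomial in $k$ and $\log n\ge k^{11}/\sqrt\epsilon$, then every real matrix needs more than $k^{1+c}/\epsilon$ rows, where $c>0$ depends only on the degree of the polynomial. The signals are exactly sparse and the measurements are noiseless. Consequently, there is no constant $a$ for which $\widetilde O(k^a\log n+k/\epsilon)$ measurements always suffice. For the Gaussian designs of Gopi et al. we prove the full product lower bound $\Omega(\frac k\epsilon\log\frac nk)$, even when the support of the signal is revealed.

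## 1. Introduction

Sparsity makes it possible to estimate a high-dimensional vector from far fewer observations than it has coordinates. This remains true under the coarsest quantization. In the model of Boufounos & Baraniuk (2008), one observes

$$b=\operatorname{sign}(Ax^*),\qquad A\in\mathbb R^{m\times n},$$

where $x^*$ is a $k$-sparse unit vector. We call $A$ **$(k,\epsilon)$-universal** if some decoder, of any running time, maps $b$ to a point within Euclidean distance $\epsilon$ of $x^*$ for every such $x^*$.

A universal matrix has two costs to pay. Locating the large coordinates takes about $k\log\frac nk$ measurements, and estimating $k$ known coordinates takes about $k/\epsilon$. Known constructions pay the factors $\log\frac nk$ and $1/\epsilon$ multiplicatively, whereas the known lower bound only adds the two costs. Determining the true complexity is Open Problem 2 of Acharya et al. (2017). We address it for Gaussian designs and then for arbitrary matrices. Table 1 summarizes the results.

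*Table 1. Number of measurements for universal approximate recovery.*

| Result | Type | No. of measurements | Matrices |
|---|---|---|---|
| Gopi et al. (2013), Theorem 7 | upper bound | $\widetilde O(\frac k\epsilon\log\frac nk)$ | Gaussian times RIP |
| Acharya et al. (2017) | lower bound | $\Omega(k\log\frac nk+\frac k\epsilon)$ | all |
| Theorem 1 | lower bound | $\Omega(\frac k\epsilon\log\frac nk)$ | Gaussian times RIP, plus any non-negative rows |
| Theorem 3 | lower bound | $k^{1+c}/\epsilon$, in the range (1) | all |

### 1.1. Gaussian Measurements

**Existing work:** The two-stage algorithm of Gopi et al. (2013, Theorem 7) uses a Gaussian matrix multiplied by a matrix with the restricted isometry property (RIP). Their second algorithm, S-Approx, finds the support with a binary matrix and then uses Gaussian rows. It was stated to need $\widetilde O(k^3\log\frac nk+\frac k\epsilon)$ measurements, and Acharya et al. (2017) replaced $k^3$ by $k^2$. Flodin et al. (2019, Remark 1) reported an error in both analyses: once the Gaussian stage is made to work for all supports, its bound acquires a factor $\log\frac nk$.

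**Our Results:** We show that no better analysis or decoder can remove this factor. Both designs need $\Omega(\frac k\epsilon\log\frac nk)$ Gaussian rows, however many non-negative rows are added.

### 1.2. Arbitrary Measurements

**Existing work:** The bound $\Omega(k\log\frac nk+\frac k\epsilon)$ of Acharya et al. (2017), which refines that of Jacques et al. (2013), is to our knowledge the best one for general matrices. It leaves open whether the additive guarantees above could be achieved by a different design.

**Our Results:** Our main theorem shows that they cannot. Fix $C\ge1$ and let $c=1/(100C)$. If $k$ is sufficiently large and

$$k^{-C}\le\epsilon\le\tfrac12,\qquad \log n\ge k^{11}/\sqrt\epsilon, \tag{1}$$

then every $(k,\epsilon)$-universal matrix has more than $k^{1+c}/\epsilon$ rows. When also $\log n\le1/\epsilon$, this exceeds the previous lower bound by a polynomial factor. Nothing is assumed about the entries of the matrix.

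This does not settle the problem. We do not lower the upper bound of Gopi et al., and for arbitrary matrices we do not match it. The exponent $c$ is small, and (1) concerns very sparse signals.

**Notation:** Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, $e_j$ is a standard basis vector and $H$ is Shannon entropy. The function sign takes values in $\{-1,0,1\}$, so our lower bounds also cover the two-valued convention. The symbol $\widetilde O$ hides factors polynomial in $\log k$, $\log\frac1\epsilon$ and $\log\log n$. We write $Q|E$ for a distribution $Q$ conditioned on an event $E$.

## 2. Related Work

Jacques et al. (2013) proved the product upper bound for Gaussian matrices, and Matsumoto & Mazumdar (2022) attained it by binary iterative hard thresholding. Universal support recovery has a separate literature; see Acharya et al. (2017) and Matsumoto et al. (2022).

The closest lower-bound argument is that of Chen et al. (2026), who treat approximately sparse signals and random matrices. They perturb a signal inside the kernel of the few rows whose measurements are nearly zero. The last step of our proof is a version of this idea. Our main task is to find, for an arbitrary matrix, a signal at which those rows have low approximate rank.

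We use two further known tools. Lemma 1 is classical potential theory for stable processes (Landkof, 1972). Lemma 2 is a variant of the conditioning and measure decomposition arguments of Raghavendra & Tan (2012), Austin (2018) and Eldan (2020). We prove the forms we need. Moving a point away from many hyperplanes by means of a potential goes back to Bang (1951), and repeated random repair of violated constraints is in the spirit of Moser & Tardos (2010).

## 3. Gaussian Measurements

**Problem statement:** Let $M\in\mathbb R^{d\times n}$ satisfy $\frac12\le\|Mx\|^2\le\frac32$ for all $k$-sparse unit vectors $x$. Let $G\in\mathbb R^{m\times d}$ have independent $N(0,1)$ entries, and let $A_0$ be a non-negative matrix with $n$ columns. How large must $m$ be for

$$A=\begin{bmatrix}A_0\\ GM\end{bmatrix}$$

to be universal? An empty $A_0$ gives the two-stage design, and $M=I$ covers S-Approx.

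**Construction of the signals:** We perturb $e_1$ by many small non-negative sparse vectors. The Gaussian signs carry too little entropy to separate all of them. If two have the same signs, so does the segment joining them. The interior points of that segment have a common support, so $A_0$ does not separate them either.

**Theorem 1.** *Let $k\ge3$, $n\ge16k$ and $0<\epsilon\le1/40$. With probability at least $1-C_0\epsilon m/(k\log\frac nk)$, where $C_0$ is an absolute constant, there are non-negative $k$-sparse unit vectors $x,x'$ with the same support such that*

$$\operatorname{sign}(GMx)=\operatorname{sign}(GMx')\quad\text{and}\quad\|x-x'\|>2\epsilon.$$

*In that case $A$ is not $(k,\epsilon)$-universal for any non-negative $A_0$.*

All proofs appear in the supplementary material after the references.

## 4. Arbitrary Measurements

**Problem statement:** Given any $A$ with $m\le k^{1+c}/\epsilon$ rows, find two $k$-sparse unit vectors at distance more than $2\epsilon$ that have the same measurements.

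A random sparse signal can lie close to about $\epsilon m\approx k^{1+c}$ measurement hyperplanes. This is too many to leave a free direction on its support. We use the large supply of columns to build sparse corrections that move almost $k$ chosen measurements and barely affect most others.

The matrix may be designed so that moving some measurements away from zero brings others toward it. We handle this with heavy-tailed step lengths. For these there is a potential that does not increase in expectation on any row, whatever the entries of that row are.

### 4.1. Background

For $0<\beta<1$, let $\lambda$ denote a symmetric $\beta$-stable variable, so that $\mathbb Ee^{i\xi\lambda}=e^{-|\xi|^\beta}$.

**Lemma 1.** *There are a bounded function $\psi:\mathbb R\to(0,\infty)$ and constants $c_1,C_1>0$, depending only on $\beta$, with the following properties.*

*(a) $\psi(x)\le C_1|x|^{\beta-1}$.*

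*(b) For all real $x,\omega$,*

$$\mathbb E\,\psi(x+\omega\lambda)\le\psi(x)-c_1\mathbf 1\{|x|\le1,\ |\omega|\ge1\}.$$

*In particular, $\psi\ge c_1$ on $[-1,1]$.*

*(c) For $J$ independent copies $\lambda_i$ of $\lambda$ and any $y>0$, $\Pr(\sum_i|\lambda_i|>y)\le C_1Jy^{-\beta}$.*

Next, suppose that a finite set $V$ carries $m$ partitions. For a distribution $P$ on $V$, let $\nu_r(P)$ be the vector of probabilities of the parts of the $r$-th partition. The following lemma provides a distribution for which conditioning substantially changes only a few of these vectors.

**Lemma 2.** *For every $K>0$ there is a distribution $Q$ on $V$ with $\max_jQ(j)\le e^{2m/K}/|V|$ such that, whenever $Q(E)>0$,*

$$\sum_{r=1}^m\|\nu_r(Q|E)-\nu_r(Q)\|^2\le K\log\frac1{Q(E)}.$$

### 4.2. Construction of the Starting Signal

Fix $C\ge18$ and put $\beta=1/(10C)$ and $c=\beta/10$. Up to and including Theorem 2, we assume

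$$k^{-C}\le\epsilon\le k^{-18},\qquad\log n\ge k^{11}/\sqrt\epsilon,\qquad m\le k^{1+c}/\epsilon. \tag{2}$$

We take $k$ large in terms of $C$. All $O(\cdot)$ and $o(1)$ terms depend only on $C$ and $k$. Set

$$s=\lfloor k/4\rfloor,\quad t=\lfloor k/\log^2k\rfloor,\quad q=\lceil\sqrt k\rceil,\quad p=k^{-3},\quad\Gamma=k^{1/8},$$

$$\eta=\epsilon\log^2k,\quad K=k^{-9}\epsilon^{-1/2},\quad R=k^7K,\quad J=\lceil R^\beta k^{\beta/9}\rceil.$$

Then (2) gives

$$\begin{gathered}
\log(m+1)=O(\log k),\quad K\ge\max\{1,\,4m/\log n\},\quad R^2\eta=k^{-4}\log^2k,\quad R\eta\le k^{-10},\\
m\eta\le k^{1+c}\log^2k,\quad R^\beta\le k^{0.05},\quad J\le k^{0.06},\quad m\eta^{1-\beta}\le k^{1.101}.
\end{gathered}\tag{3}$$

**Row scales.** For $B\subseteq[n]$, put $\tau_r=\max_{j\in B}|A_{rj}|$, and call $A_{rj}$ a *spike* if $|A_{rj}|>\tau_r$. If $B$ consists of $s$ independent uniform indices and $j$ is one more, then $A_{rj}$ is a spike with probability at most $1/(s+1)$. By averaging and Markov's inequality, we can therefore fix $B$ with $|B|\le s$ and a set $V$ of at least $n/2$ columns, each containing at most $2m/s$ spikes.

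**Cells.** For each row $r$, partition $\mathbb R$ into intervals called cells.

- The *inner* cells divide $[-4\tau_r,4\tau_r]$ into $8k$ intervals of length $\tau_r/k$. If $\tau_r=0$, the only inner cell is $\{0\}$.
- The *outer* cells are the nonempty sets $\pm\big((2^i,2^{i+1}]\cap(4\tau_r,\infty)\big)$, for $i\in\mathbb Z$.

Row $r$ partitions $V$ according to the cell containing $A_{rj}$. Let $Q$ be the distribution that Lemma 2 gives for these partitions. Let $\rho_r$ be the probability that $A_{rj}$ is a spike when $j\sim Q$. Then

$$\max_jQ(j)\le2n^{-1/2},\qquad\sum_r\rho_r\le2m/s. \tag{4}$$

A cell of row $r$ is *heavy* if it contains $A_{rj}$ with $Q$-probability at least $p$, and *light* otherwise.

**The sample.** Draw $i_1,i_1',\dots,i_s,i_s'$ independently from $Q$, and call these indices the *sample*. Let $Z$ be the $n\times s$ matrix with columns $e_{i_l}-e_{i_l'}$. Let $\sigma_r$ be the norm of row $r$ of $AZ$.

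Our two signals will differ by a vector in the range of $Z$, so rows with $\sigma_r=0$ cannot separate them. We discard those rows. For each remaining row, write row $r$ of $AZ$ as $\sigma_rf_r$, where $f_r\in\mathbb R^s$ is a unit vector. Define

$$X_r(u)=\frac{(Au)_r}{\eta\sigma_r},\qquad N(u)=\{r:|X_r(u)|\le1\}.$$

Call row $r$ *steerable* if it has two heavy cells at distance at least $\sigma_r/(5\sqrt s)$. For each steerable row, fix such cells $I_r,I_r'$ as a function of the sample.

**The starting signal.** Let $g\in\mathbb R^s$ and $g'\in\mathbb R^B$ be standard Gaussian vectors, independent of each other and of the sample. Put

$$u_0=Zg+\sum_{j\in B}g_j'e_j,\qquad W=\{r:|X_r(u_0)|\le R\}.$$

Let $W^*$ be the set of steerable rows in $W$.

Let $\mathcal G$ be the event that the $2s$ sampled indices are distinct, $\min_l|g_l|\ge k^{-3/2}$, and $\|g\|^2+\|g'\|^2\le k$. By (4) and standard Gaussian estimates, $\Pr(\mathcal G)=1-o(1)$.

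Finally, call row $r$ *faint* if $\sigma_r<k^{-1/4}\tau_r$.

**Lemma 3.** *The sample determines a set of exceptional rows, of expected size $O(mk^{-1/2})$, such that on $\mathcal G$ every row of $W$ is steerable, faint or exceptional.*

### 4.3. The Steering Algorithm

For a set $T$ of steerable rows, let

$$E_T=\{j\in V:A_{rj}\in I_r\text{ for all }r\in T\},$$

and define $E_T'$ in the same way using the cells $I_r'$. Call $T$ *feasible* if $|T|\le t$ and both $Q(E_T)$ and $Q(E_T')$ are at least $(p/2)^{|T|}$. The empty set is feasible.

For feasible $T$, let $D(T)$ consist of $T$ and all rows $r$ for which $\nu_r(Q|E_T)$ or $\nu_r(Q|E_T')$ is at distance at least $p/2$ from $\nu_r(Q)$. These sets depend on the sample but not on $g$ or $g'$.

A *move for $T$* is the random vector

$$w=\frac{5\sqrt s}{q}\sum_{l=1}^q(e_{j_l}-e_{j_l'}),$$

where $j_l\sim Q|E_T$ and $j_l'\sim Q|E_T'$ are all independent. Its *speed* on row $r$ is $\omega_r(w)=(Aw)_r/\sigma_r$.

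**Lemma 4.** *The sample determines numbers $\pi_r\ge0$, with $\mathbb E\sum_r\pi_r=O(mk^{-1/4})$, such that the following hold for every feasible $T$.*

*(a) $|D(T)|\le R$.*

*(b) If $|T|<t$ and $r\notin D(T)$ is steerable, then $T\cup\{r\}$ is feasible.*

*(c) Every move $w$ for $T$ has $|\omega_r(w)|\ge1$ for all $r\in T$.*

*(d) If $r\notin D(T)$ is not faint, then $\Pr_w(|\omega_r(w)|>1/\Gamma)\le\pi_r$.*

Algorithm 1 applies moves for as long as it can target $t$ nearly vanishing measurements at once.

> **Algorithm 1** Steering a signal away from the measurement hyperplanes
>
> **input** the sample and $u_0$
>
> **for** $i=0,\dots,J-1$ **do**
> 1. By a fixed rule, choose an inclusion-maximal feasible set $T_i\subseteq N(u_i)\cap W^*$.
> 2. If $|T_i|<t$, **output** $u=u_i$ and halt.
> 3. Draw a move $w_i$ for $T_i$ and an independent $\beta$-stable variable $\lambda_i$.
> 4. $u_{i+1}\leftarrow u_i+\eta\lambda_iw_i$.
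>
> **end for**
>
> Report failure.

**Theorem 2.** *Assume (2). With probability $1-o(1)$, the event $\mathcal G$ holds and Algorithm 1 outputs a vector $u$ with the following properties.*

*(a) $\|u\|\le3\sqrt k$, and $u$ and the columns of $Z$ are supported on a common set of at most $k$ coordinates.*

*(b) $|N(u)|\le k^{3/2}$.*

*(c) There is a subspace $F\subseteq\mathbb R^s$ of dimension at most $s/2$ such that $\operatorname{dist}(f_r,F)\le k^{-2}$ for every $r\in N(u)$.*

Part (c) supplies the free directions that we need, and leads to the main result.

**Theorem 3.** *For every $C\ge1$ there is $k_0$ such that the following holds with $c=1/(100C)$. If $k\ge k_0$, $k^{-C}\le\epsilon\le1/2$ and $\log n\ge k^{11}/\sqrt\epsilon$, then every $(k,\epsilon)$-universal matrix $A\in\mathbb R^{m\times n}$ has*

$$m>\frac{k^{1+c}}{\epsilon}.$$

**Corollary 1.** *For every $a\ge1$ there are $\gamma>0$ and triples $(n,k,\epsilon)$ with $k\to\infty$ for which every $(k,\epsilon)$-universal matrix has*

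$$m\ge\Big(k^a\log n+\frac k\epsilon\Big)^{1+\gamma}.$$

*In particular, no universal scheme uses $\widetilde O(k^a\log n+k/\epsilon)$ measurements for all parameters.*

### 4.4. Discussion

With $a=1$, Corollary 1 shows that the lower bound of Acharya et al. (2017) is not tight, even up to logarithmic factors. With $a=2$ and $a=3$, it shows that the additive upper bounds recalled in Section 1.1 cannot be restored by changing the matrix.

Two questions remain. Does the bound of Theorem 1 hold for all matrices once $k$ is large? And can the additive lower bound be improved for all matrices when $n$ is polynomial in $k$? Our argument does not reach that case, because Lemma 2 needs many columns.

## References

Acharya, J., Bhattacharyya, A., and Kamath, P. Improved bounds for universal one-bit compressive sensing. In *ISIT*, 2017. arXiv:1705.00763.

Austin, T. Measure concentration and the weak Pinsker property. *Publ. Math. IHÉS*, 128, 2018.

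Bang, T. A solution of the "plank problem". *Proc. Amer. Math. Soc.*, 2, 1951.

Boufounos, P. and Baraniuk, R. 1-bit compressive sensing. In *CISS*, 2008.

Chen, J., Mazumdar, A., and Yuan, M. Near-optimal lower bounds on one-bit compressed sensing of approximately sparse signals. arXiv:2607.06750, 2026.

Eldan, R. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields*, 176, 2020.

Flodin, L., Gandikota, V., and Mazumdar, A. Superset technique for approximate recovery in one-bit compressed sensing. In *NeurIPS*, 2019. Corrected version, arXiv:1910.13971.

Gopi, S., Netrapalli, P., Jain, P., and Nori, A. One-bit compressed sensing: Provable support and vector recovery. In *ICML*, 2013.

Jacques, L., Laska, J., Boufounos, P., and Baraniuk, R. Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. *IEEE Trans. Inform. Theory*, 59(4), 2013.

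Landkof, N. S. *Foundations of Modern Potential Theory*. Springer, 1972.

Matsumoto, N. and Mazumdar, A. Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing. In *FOCS*, 2022.

Matsumoto, N., Mazumdar, A., and Pal, S. Improved support recovery in universal one-bit compressed sensing. arXiv:2210.16657, 2022.

Moser, R. and Tardos, G. A constructive proof of the general Lovász local lemma. *J. ACM*, 57(2), 2010.

Raghavendra, P. and Tan, N. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

Samorodnitsky, G. and Taqqu, M. *Stable Non-Gaussian Random Processes*. Chapman & Hall, 1994.

## Supplementary Material

### A. Proof of Theorem 1

Let $\ell=\lfloor(k-1)/2\rfloor\ge k/4$ and $L=\lfloor(n-1)/\ell\rfloor\ge n/k$. The greedy Gilbert–Varshamov construction gives a code in $[L]^\ell$ with Hamming distance at least $\ell/2$ and size at least $L^\ell/(2^\ell L^{\ell/2})$.

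Take $\ell$ disjoint blocks of $L$ coordinates in $\{2,\dots,n\}$. Represent each codeword by placing $\ell^{-1/2}$ at one coordinate of each block. This gives a set $\mathcal Z$ of non-negative $\ell$-sparse unit vectors with pairwise distances at least $1$. Since $n\ge16k$, we have $\log|\mathcal Z|\ge\frac k{16}\log\frac nk$.

Rescale $M$ so that $\|Me_1\|=1$. Then $\|Mz\|\le2$ for $z\in\mathcal Z$. Put $\theta=10\epsilon\le1/4$. Draw $z$ uniformly from $\mathcal Z$, independently of $G$, and let

$$b=\operatorname{sign}\big(GM(e_1+\theta z)\big),\qquad a_r=(GMe_1)_r\sim N(0,1).$$

Given $a_r$ and $z$, the $r$-th linear measurement is Gaussian with mean $(1+\theta\langle Mz,Me_1\rangle)a_r$ and standard deviation at most $2\theta$. The factor multiplying $a_r$ is at least $1/2$. Writing $\bar\Phi$ for the standard normal tail, we get

$$\Pr(b_r\ne\operatorname{sign}a_r\mid a_r)\le\bar\Phi\big(|a_r|/(4\theta)\big)\le\tfrac12.$$

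Almost surely $b_r\ne0$. With $h_2$ the binary entropy function, it follows that

$$H(b\mid G)\le\sum_rH(b_r\mid a_r)\le4\theta m\int_{\mathbb R}h_2(\bar\Phi(|y|))\,dy=O(\epsilon m).$$

On the other hand, $H(b\mid G)\ge\Pr_G(z\mapsto b\text{ is injective})\cdot\log|\mathcal Z|$. So, with the stated probability, there are $z\ne z'$ for which $e_1+\theta z$ and $e_1+\theta z'$ have the same signs.

The set of vectors with a given sign pattern is convex. Hence

$$e_1+\tfrac\theta3(2z+z')\qquad\text{and}\qquad e_1+\tfrac\theta3(z+2z')$$

also have the same signs. They are non-negative, have the same support of size at most $k$, and have the same norm, which is at most $\sqrt2$. After normalization their distance is at least $\theta/(3\sqrt2)>2\epsilon$.

For non-negative $A_0$ and $x$, the vector $\operatorname{sign}(A_0x)$ depends only on the support of $x$. This proves the last assertion. ∎

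### B. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** We use the standard facts that $\lambda$ has a bounded, continuous, even and strictly positive density $\varphi$, and that $\Pr(|\lambda|>y)=O(y^{-\beta})$ (Samorodnitsky & Taqqu, 1994, Chapter 1).

Put $\varphi_\theta(x)=\theta^{-1/\beta}\varphi(\theta^{-1/\beta}x)$. Characteristic functions show that $\varphi_\theta*\varphi_{\theta'}=\varphi_{\theta+\theta'}$. For $\omega\ne0$, the variable $\omega\lambda$ has density $\varphi_{|\omega|^\beta}$. Define

$$\psi(x)=\int_1^\infty\varphi_\theta(x)\,d\theta,$$

which is bounded because $\beta<1$. The substitution $y=|x|\theta^{-1/\beta}$ gives

$$\psi(x)\le\beta|x|^{\beta-1}\int_0^\infty y^{-\beta}\varphi(y)\,dy.$$

The integral is finite, so (a) holds. The convolution identity gives

$$\mathbb E\,\psi(x+\omega\lambda)=\psi(x)-\int_1^{1+|\omega|^\beta}\varphi_\theta(x)\,d\theta.$$

This proves (b) with $c_1=\min\{\varphi_\theta(x):1\le\theta\le2,\ |x|\le1\}$.

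Finally, $\sum_i|\lambda_i|>y$ implies $\sum_i\min(1,|\lambda_i|/y)\ge1$. Each term has expectation $\int_0^1\Pr(|\lambda|>y\zeta)\,d\zeta=O(y^{-\beta})$. Markov's inequality gives (c). ∎

**Proof of Lemma 2.** Let $\nu(P)$ be the concatenation of the vectors $\nu_r(P)$. It is linear in $P$, and $0\le\langle\nu(P),\nu(P')\rangle\le m$.

Let $Q$ maximize $\mathcal F(P)=\|\nu(P)\|^2+KH(P)$, and put $\mathcal L(P)=2\langle\nu(Q),\nu(P)\rangle+KH(P)$. For every $P$,

$$0\ge\mathcal F(P)-\mathcal F(Q)=\mathcal L(P)-\mathcal L(Q)+\|\nu(P)-\nu(Q)\|^2. \tag{5}$$

Thus $Q$ also maximizes $\mathcal L$, which is a linear function plus a multiple of entropy. By the Gibbs variational principle,

$$Q(j)\propto\exp\big(2\langle\nu(Q),\nu(\delta_j)\rangle/K\big),\qquad\mathcal L(Q)-\mathcal L(P)=K\cdot\mathrm{KL}(P\|Q),$$

where $\delta_j$ is the point mass at $j$. The first formula gives $Q(j)\le e^{2m/K}/|V|$. Now take $P=Q|E$ in (5) and use $\mathrm{KL}(P\|Q)=\log(1/Q(E))$. ∎

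### C. Proof of Lemma 3

The *sampled entries* of row $r$ are the $2s$ numbers $A_{ri_l},A_{ri_l'}$, which form $s$ pairs. Call the row *exceptional* if one of the following holds.

1. Both entries of some pair are spikes.
2. Some sampled entry lies in a light inner cell.
3. Some sampled entry lies in a light outer cell, and its absolute value is within a factor $k^3$ of $\tau_r$ or of the absolute value of another sampled entry.

The first event has probability at most $\min(1,s\rho_r^2)\le\sqrt s\,\rho_r$. The second has probability at most $2s\cdot8k\cdot p=O(1/k)$.

For the third, fix one sampled entry and condition on the others. There are at most $2s$ reference magnitudes, and $O(\log k)$ outer cells come within a factor $k^3$ of each. Summing over the sampled entries gives probability $O(s^2p\log k)=O(k^{-1}\log k)$. By (4), the expected number of exceptional rows is $O(mk^{-1/2})$.

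Now let $r$ be neither faint nor exceptional. Choose a pair $a,a'$ with the largest absolute difference, so that $|a-a'|\ge\sigma_r/\sqrt s$. Since event 1 fails, we may assume $|a'|\le\tau_r$. Since event 2 fails, the cell of $a'$ is heavy. There are three cases.

*The cell of $a$ is inner.* It is then heavy. The distance between the two cells is at least

$$\frac{\sigma_r}{\sqrt s}-\frac{2\tau_r}k\ge\frac{\sigma_r}{\sqrt s}-2k^{-3/4}\sigma_r\ge\frac{\sigma_r}{5\sqrt s},$$

so the row is steerable.

*The cell of $a$ is outer and heavy.* Its points have absolute value at least $\max(4\tau_r,|a|/2)$, while the cell of $a'$ lies in $[-2\tau_r,2\tau_r]$. The distance between the cells is at least $|a|/4\ge|a-a'|/5$. Again the row is steerable.

*The cell of $a$ is outer and light.* No sampled entry exceeds $k^3|a|$ in absolute value. Indeed, such an entry would be a spike, its partner would not, and their difference would exceed $|a-a'|$. Since event 3 fails, $\tau_r$ and all other sampled entries are therefore at most $k^{-3}|a|$ in absolute value. In particular, $\sigma_r\le2|a|$.

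On $\mathcal G$ we have $\|g\|_1+\|g'\|_1\le k$, and so

$$|(Au_0)_r|\ge k^{-3/2}|a|-2k\cdot k^{-3}|a|\ge\tfrac14k^{-3/2}\sigma_r>R\eta\sigma_r.$$

Thus $r\notin W$ in this case. ∎

### D. Proof of Lemma 4

(a) Apply Lemma 2 to $E_T$ and $E_T'$. This gives

$$|D(T)|\le t+2\cdot\frac4{p^2}\cdot Kt\log\frac2p=O\Big(\frac{Kk^7}{\log k}\Big),$$

which is at most $R$ for large $k$.

(b) The cells $I_r,I_r'$ have $Q$-probability at least $p$. As $r\notin D(T)$, their probabilities under $Q|E_T$ and $Q|E_T'$, respectively, are at least $p/2$.

(c) For $r\in T$, we have $A_{rj_l}\in I_r$ and $A_{rj_l'}\in I_r'$ for every $l$. Cells are intervals, so the differences $A_{rj_l}-A_{rj_l'}$ share a sign. Each has absolute value at least $\sigma_r/(5\sqrt s)$.

(d) Let $\tilde w$ be defined like $w$, but with all $2q$ indices drawn from $Q$. Put

$$\pi_r^0=\Pr\big(|\omega_r(\tilde w)|>1/(2\Gamma)\ \big|\ \text{the sample}\big),\qquad\pi_r=\pi_r^0+2q(\rho_r+k^{-2}),$$

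with $\pi_r^0=0$ for discarded rows.

Fix a non-faint row $r\notin D(T)$. Its inner cells have total $Q$-probability at least $1-\rho_r$. By Cauchy–Schwarz, conditioning on $E_T$ or $E_T'$ changes their probabilities by at most $\sqrt{8k}\,p/2\le k^{-2}$ in $\ell_1$ norm.

We can therefore couple each index of $w$ with the corresponding index of $\tilde w$ so that their entries in row $r$ lie in the same inner cell, except with probability $\rho_r+k^{-2}$. If all $2q$ couplings succeed, then

$$|\omega_r(w)-\omega_r(\tilde w)|\le\frac{10\sqrt s\,\tau_r}{k\sigma_r}\le10k^{-1/4}\le\frac1{2\Gamma}.$$

This proves (d).

It remains to bound $\mathbb E\sum_r\pi_r$. Fix $r$. Let $Y_1,\dots,Y_s$ be the entries of row $r$ of $AZ$, and let $\tilde Y_1,\dots,\tilde Y_q$ be the corresponding differences for the index pairs of $\tilde w$. These $s+q$ variables are independent, identically distributed and symmetric.

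Let $\Sigma$ be the sum of their squares, and read $0/0$ as $0$. Symmetry of signs and exchangeability give

$$\mathbb E\frac{(\sum_l\tilde Y_l)^2}{\Sigma}=\mathbb E\frac{\sum_l\tilde Y_l^2}{\Sigma}\le\frac qs.$$

Suppose $\sigma_r>0$ and $|\omega_r(\tilde w)|>1/(2\Gamma)$. Then $|\sum_l\tilde Y_l|>q\sigma_r/(10\Gamma\sqrt s)$. Since $\Sigma=\sigma_r^2+\sum_l\tilde Y_l^2$, either

$$\frac{\sum_l\tilde Y_l^2}\Sigma\ge\frac12\qquad\text{or}\qquad\frac{(\sum_l\tilde Y_l)^2}\Sigma\ge\frac{q^2}{200s\Gamma^2}.$$

Markov's inequality yields $\mathbb E\pi_r^0\le2q/s+200\Gamma^2/q=O(k^{-1/4})$. By (4), the remaining terms of $\sum_r\pi_r$ total $O(mk^{-1/2})$. ∎

### E. Proof of Theorem 2

Keep $u_i$ constant after the algorithm halts, and write $u=u_J$ and $N=N(u)$. Regard all of $\lambda_0,\dots,\lambda_{J-1}$ as drawn, whether or not they are used.

A move changes $X_r$ by $\omega_r(w_i)\lambda_i$, where $\lambda_i$ is independent of the past and of $w_i$. By Lemma 1(b), $\psi(X_r(u_i))$ is a non-negative supermartingale for every row, even when $w_i$ is included in the conditioning at time $i$. Since $\psi\ge c_1$ on $[-1,1]$,

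$$\Pr(r\in N\mid\text{everything drawn before }\lambda_i)\le\psi(X_r(u_i))/c_1. \tag{6}$$

Given the sample, $X_r(u_0)$ is a centered Gaussian with standard deviation at least $\eta^{-1}\max(1,\tau_r/\sigma_r)$. Therefore, conditionally on the sample,

$$\mathbb E|X_r(u_0)|^{\beta-1}=O\Big(\Big(\frac{\eta}{\max(1,\tau_r/\sigma_r)}\Big)^{1-\beta}\Big),\qquad
\mathbb E\big[|X_r(u_0)|^{\beta-1}\mathbf 1_{r\in W}\big]=O(\eta R^\beta). \tag{7}$$

**Step 1: the algorithm halts.** Put $\Psi_i=\sum_{r\in W}\psi(X_r(u_i))$. By Lemma 1(a) and (7), $\mathbb E\Psi_0=O(m\eta R^\beta)$.

By Lemma 4(c) and Lemma 1(b), each move lowers $\Psi$ by at least $c_1t$ in conditional expectation. Since $\Psi\ge0$, the expected number of moves is $O(m\eta R^\beta/t)$. Failure requires $J$ moves, so its probability is

$$O\Big(\frac{m\eta R^\beta}{tJ}\Big)=O(k^{c-\beta/9}\log^4k)=o(1).$$

Also $\mathbb E|N\cap W|\le\mathbb E\Psi_0/c_1=O(k^{1.06})$. Hence $|N\cap W|\le k^{3/2}/2$ with probability $1-o(1)$.

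**Step 2: the total correction is small.** Let $\mathcal H$ be the event $\sum_{i<J}|\lambda_i|\le\Gamma R/2$. By Lemma 1(c), it fails with probability

$$O\big(J(\Gamma R)^{-\beta}\big)=O(k^{\beta/9-\beta/8})=o(1).$$

Every move has norm at most $10\sqrt s$. So on $\mathcal G\cap\mathcal H$,

$$\|u\|\le\sqrt{3k}+5\eta\Gamma R\sqrt s\le3\sqrt k.$$

The number of coordinates used is at most $|B|+2s+2qJ\le k$. This proves (a).

**Step 3: few rows of $N$ lie outside $W^*$.** On $\mathcal G$, Lemma 3 shows that a row of $N\setminus W^*$ is faint, or exceptional, or non-faint and outside $W$.

The first two properties are determined by the sample. By (6) with $i=0$, (7) and Lemma 3, the expected number of faint or exceptional rows in $N$ is

$$O\Big(m\eta^{1-\beta}\big(k^{-(1-\beta)/4}+k^{-1/2}\big)\Big)=O(k^{0.86}).$$

For the third kind of row, let $\mathcal E_{r,i}$ be the event that all of the following hold:

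- row $r$ is non-faint and outside $W$;
- a move is made at step $i$, and $|\omega_r(w_i)|>1/\Gamma$;
- $|X_r(u_i)|\ge|X_r(u_0)|/2$.

On $\mathcal H$, the moves with $|\omega_r(w_i)|\le1/\Gamma$ change $X_r$ by at most $R/2$ in total. A row outside $W$ starts with $|X_r(u_0)|>R$. So if a non-faint row outside $W$ ends in $N$, some move has $|\omega_r(w_i)|>1/\Gamma$, and $\mathcal E_{r,i}$ holds at the first such step.

The event $\mathcal E_{r,i}$ is determined before $\lambda_i$ is drawn. By (6) and Lemma 1(a),

$$\Pr(\mathcal E_{r,i}\text{ and }r\in N)=O\Big(\mathbb E\big[\mathbf 1_{\mathcal E_{r,i}}|X_r(u_0)|^{\beta-1}\big]\Big).$$

Fix $i$ and sum the expectation on the right over $r$.

- By Lemma 4(a), the rows in $D(T_i)$ contribute at most $R\cdot R^{\beta-1}=R^\beta$.
- For the other rows, condition on everything before $w_i$ and apply Lemma 4(d). Their contribution is at most $\mathbb E\sum_r\pi_r|X_r(u_0)|^{\beta-1}$. Since $\pi_r$ depends only on the sample, (7) bounds this by $O(mk^{-1/4}\eta^{1-\beta})$.

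Summing over $i<J$ and using (3), we obtain

$$\mathbb E\big[|N\setminus W^*|\,\mathbf 1_{\mathcal G\cap\mathcal H}\big]=O\Big(k^{0.86}+JR^\beta+Jmk^{-1/4}\eta^{1-\beta}\Big)=O(k^{0.92}).$$

Thus $|N\setminus W^*|\le s/4$ with probability $1-o(1)$. Together with Step 1, this proves (b).

**Step 4: the remaining rows have low approximate rank.** Condition on the sample and on $g'$. This fixes all the sets $D(T)$.

Let $\ell=\lfloor s/4\rfloor$. Call a sequence of rows $r_1,\dots,r_\ell$ *separated* if each $f_{r_j}$ is at distance at least $k^{-2}$ from the span of its predecessors.

The condition $r\in W$ confines $\langle f_r,g\rangle$ to a fixed interval of length $2R\eta$. Along a separated sequence, each $\langle f_{r_j},g\rangle$ is Gaussian with standard deviation at least $k^{-2}$ given the preceding ones. So the whole sequence lies in $W$ with probability at most $(k^2R\eta)^\ell$.

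There are at most $(m+1)^t$ feasible sets $T$, and each $D(T)$ contains at most $R^\ell$ sequences. Hence the probability that some $D(T)\cap W$ contains a separated sequence is at most

$$(m+1)^t(k^2R^2\eta)^\ell=e^{O(k/\log k)}\,(k^{-2}\log^2k)^\ell=o(1).$$

This bound holds for all feasible $T$ at once, so it applies to the set $T_i$ at which the algorithm halts.

For that set, maximality and Lemma 4(b) give $N\cap W^*\subseteq D(T_i)\cap W$. Select rows from $N\cap W^*$ greedily, each with $f_r$ at distance at least $k^{-2}$ from the span of those already selected. The selection stops after fewer than $\ell$ rows.

Let $F$ be spanned by the vectors $f_r$ of the selected rows and of the rows in $N\setminus W^*$. Then $\dim F\le s/2$, and (c) holds. ∎

### F. Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** Let $A$ be $(k,\epsilon)$-universal. Then two $k$-sparse unit vectors with the same measurements are at distance at most $2\epsilon$.

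Suppose first that $\epsilon>k^{-18}$. The vectors $e_1,\dots,e_n$ have distinct measurements, so $3^m\ge n$. For large $k$,

$$m\ge\frac{k^{11}}{\sqrt\epsilon\,\log3}\ge\frac{k^2}{\epsilon\log3}>\frac{k^{1+c}}\epsilon.$$

Now let $\epsilon\le k^{-18}$, which forces $C\ge18$. Suppose for contradiction that $m\le k^{1+c}/\epsilon$. Then (2) holds. Fix $Z$, $u$ and $F$ as in Theorem 2, and put

$$N=N(u),\qquad\Lambda=\log k,\qquad\delta=\frac\eta{2\Lambda}=\frac{\epsilon\log k}2.$$

On $\mathcal G$ we have $\|Zh\|=\sqrt2\,\|h\|$ for every $h\in\mathbb R^s$.

We first perturb $u$ to give the rows of $N$ a small margin. A standard Gaussian $h\in\mathbb R^s$ satisfies the following with probability $1-o(1)$:

- $\|h\|\le\sqrt k$;
- $|\langle f_r,h\rangle|\le\Lambda$ for all rows, because $m=k^{O(1)}$;
- $|2\Lambda X_r(u)+\langle f_r,h\rangle|>\Lambda k^{-2}$ for all $r\in N$, because $|N|\Lambda k^{-2}=o(1)$.

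Fix such an $h$ and let $x=u+\delta Zh$. Since $(Ax)_r=\delta\sigma_r\big(2\Lambda X_r(u)+\langle f_r,h\rangle\big)$,

$$\frac{|(Ax)_r|}{\delta\sigma_r}>\begin{cases}\Lambda k^{-2},&r\in N,\\ \Lambda,&r\notin N.\end{cases} \tag{8}$$

Next let $h'$ be a standard Gaussian vector in the subspace of $\mathbb R^s$ orthogonal to $F$ and to $Z^\top x$. This subspace has dimension at least $s/2-1$. The variable $\langle f_r,h'\rangle$ has standard deviation at most $\operatorname{dist}(f_r,F)\le1$. We can therefore fix $h'$ with

$$\tfrac12\sqrt s\le\|h'\|\le\sqrt k,\qquad|\langle f_r,h'\rangle|\le\Lambda\operatorname{dist}(f_r,F)\quad\text{for all rows }r.$$

Put $v=\delta Zh'$. By (8) and Theorem 2(c), $|(Av)_r|<|(Ax)_r|$ for every row with $\sigma_r>0$. On the discarded rows, $(Av)_r=0$. Hence

$$\operatorname{sign}(A(x+v))=\operatorname{sign}(A(x-v)).$$

Both $x+v$ and $x-v$ are $k$-sparse by Theorem 2(a). Since $v\perp x$, they have the same nonzero norm, and it is at most $4\sqrt k$. Moreover $\|v\|\ge\delta\sqrt{s/2}\ge\delta\sqrt k/3$. After normalization, their distance is at least

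$$\frac{2\|v\|}{4\sqrt k}\ge\frac\delta6=\frac{\epsilon\log k}{12}>2\epsilon.$$

This contradicts universality. ∎

**Proof of Corollary 1.** Take $C=2a+22$, $\epsilon=k^{-C}$ and $n=\lceil\exp(k^{a+22})\rceil$. Then $\log n\ge k^{11}/\sqrt\epsilon$. For large $k$,

$$k^a\log n+k/\epsilon\le2k^{C+1},$$

while Theorem 3 gives $m>k^{C+1+c}$. Any $0<\gamma<c/(C+1)$ therefore works for all sufficiently large $k$. ∎
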